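\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Piecewise Hessian Martingales\\[2mm] from Convex Order Alone}\\[1cm]
\parbox{13cm}{\small
{\bf Abstract.} Kay recently proved Strassen's theorem over $\R^n$ by taking a weak limit of exponential, or ``Hessian'', kernels derived from mutual information. We prove that any two laws in convex order are joined by a martingale kernel that is exactly Hessian on each member of a family of disjoint convex cells. No irreducibility, finite entropy or moment beyond the first is assumed, and the kernel minimizes mutual information. We also show that cells are needed even for irreducible marginals: for every $n\geq2$ there is a compactly supported irreducible pair with no Hessian kernel, and another one with infinitely many.}
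\end{center}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

This paper asks how much structure can be required of the martingale in Strassen's theorem \cite{Strassen} when nothing is known about its marginals $\mu,\nu$ except that they are in convex order. With a view to multi-asset calibration, Kay \cite{Kay} proposes the martingale of least mutual information. A formal Lagrange computation gives its kernel as
\begin{align}\label{gibbs}
K_x(dy)=\exp\big(a(x)+\langle b(x),y\rangle+c(y)\big)\,\nu(dy),
\end{align}
and he calls the resulting processes \textsl{Hessian martingales}. His Theorem 1 and Main Lemma show that convex order yields a martingale kernel that is a weak limit of kernels (\ref{gibbs}) with piecewise constant $a,b$. They do not show that the limit keeps any of this form.

Formula (\ref{gibbs}) cannot hold in general. It forces the pair to be \textsl{irreducible}, meaning that some martingale kernel has $K_x$ equivalent to $\nu$ for $\mu$-a.e.\ $x$. The variational problem may also be void. For instance, if $\mu$ is uniform on $\{0\}\times[0,1]$ and $\nu$ is uniform on $[-1,1]\times[0,1]$, the only martingale moves horizontally and has infinite mutual information.

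To our knowledge, the exact form has been established only for irreducible pairs with finite minimal mutual information:
\begin{itemize}
\item Nutz and Wiesel \cite{NW} treat $n=1$, given a martingale coupling of finite entropy equivalent to $\mu\otimes\nu$ and a condition at the ends of the support.
\item Carlier, Malamut and Sylvestre \cite{CMS} treat compactly supported irreducible pairs on $\R^n$ with $\supp\mu$ in the interior of $\conv\supp\nu$.
\item Backhoff, Beiglb\"ock, Bifronte and Ley \cite{BBBL} derive (\ref{gibbs}) and several other descriptions from dual attainment. They report forthcoming work of Hasenbichler, Pammer and Schrott on attainment in the irreducible case.
\end{itemize}
Those works also address duality and the integrability of $a,b,c$, which we do not. We have three main results:
\begin{itemize}
\item \textsl{Theorem 1.} Every pair in convex order has a martingale kernel of minimal mutual information that is exactly Hessian on each of a family of disjoint convex cells. There may be uncountably many cells, of different dimensions.
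\item \textsl{Theorem 2.} Irreducibility guarantees a kernel with a single cell if and only if $n=1$. For $n\geq2$ this fails even under compact support.
\item \textsl{Theorem 3.} For $n\geq2$ a compactly supported pair can have infinitely many martingale kernels (\ref{gibbs}), all of finite mutual information. So the form alone implies neither uniqueness nor optimality; compare \cite[Remark 2.6]{NW}.
\end{itemize}

The closest analogues concern Bass martingales. For marginals with second moments, these exist for all irreducible pairs \cite{BBST}, and Schachermayer and Tschiderer \cite{ST} decompose stretched Brownian motion into Bass martingales along the irreducible convex paving of De March and Touzi \cite{DMT}. Theorem 2 shows that mutual information behaves differently: our cells must sometimes be finer than that paving. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} discovered that for $n\geq2$ the Jensen gap of a non-integrable convex function can depend on the coupling, and deduced that Bass martingales are not unique. That phenomenon inspired our examples, and Theorem 3 is the entropic counterpart of their result.

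Several ingredients of the proof of Theorem 1 are borrowed. The finite dimensional problem is Kay's. Passing to the limit in a pointwise structure when the cost is infinite follows McCann \cite{McCann} and Ghosal, Nutz and Bernton \cite{GNB}. Working with laws of transition laws is a device from weak transport \cite{BBP}, and the paving generated by a family of supports is due to Ghoussoub, Kim and Lim \cite{GKL}. The new step is that, in the limit, each cell of this paving is either exactly Hessian or of lower dimension. Repeating the construction inside the cells therefore ends after $n$ rounds.

The paper has six further sections and two appendices:
\begin{enumerate}
\item Statement of Theorem 1.
\item The approximation scheme and the Main Lemma.
\item Proof of the Main Lemma and of Theorem 1.
\item The form of the kernel on a cell, and several maturities.
\item Statement and proof of Theorems 2 and 3.
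\item Conclusion.
\end{enumerate}
\begin{itemize}
\item[A.] Bounds valid for all couplings in the examples.
\item[B.] Measurability of the cells.
\end{itemize}

\textbf{Remark on notation:}
\begin{itemize}
\item $\cP_n$ is the Polish space of probability measures on $\R^n$ with finite first moment, under the $1$-Wasserstein distance. Probability measures on $\cP_n$ carry the weak topology.
\item For $p\in\cP_n$, $\bar p$ is the mean and $C(p):=\ri\conv\supp p$, where $\ri$ is the relative interior. One always has $\bar p\in C(p)$.
\item $H(\cdot|\cdot)$ is relative entropy, and $\ell$ always denotes an affine function.
\item $\mu\preceq\nu$ means $\int f\,d\mu\leq\int f\,d\nu$ for all convex $f:\R^n\to\R$.
\end{itemize}

\section{Strassen's Theorem with Hessian Kernels}

\textbf{Definition 1:} A \textsl{martingale kernel} from $\mu$ to $\nu$ is a Borel map $x\mapsto K_x\in\cP_n$, defined on a Borel set of full $\mu$-measure, with $\bar K_x=x$ and $\int K_x\,\mu(dx)=\nu$. Its \textsl{mutual information} is $I[K]:=\int H(K_x|\nu)\,\mu(dx)\in[0,\infty]$.

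\textbf{Definition 2:} For $p,q\in\cP_n$, we call $q$ a \textsl{tilt} of $p$ if $q=e^{\ell}p$ for some affine $\ell$. A martingale kernel is \textsl{piecewise Hessian} if, after removal of a $\mu$-null set from its domain, for all $x,x'$
\begin{align}\label{piecewise}
C(K_x)\cap C(K_{x'})\neq\emptyset\quad\Longrightarrow\quad K_{x'}\text{ is a tilt of }K_x .
\end{align}
The sets $C(K_x)$ are then pairwise equal or disjoint, and we call them the \textsl{cells} of $K$. The kernel is \textsl{Hessian} if there is only one cell.

Each $x$ lies in its own cell and is sent into the closure of that cell. We check in Section \ref{structure} that having one cell is the same as (\ref{gibbs}).

\textbf{Theorem 1:} For $\mu,\nu\in\cP_n$ the following are equivalent:
\begin{itemize}
\item \textbf{Property 1:} $\mu\preceq\nu$.
\item \textbf{Property 2:} There is a piecewise Hessian martingale kernel $K$ from $\mu$ to $\nu$.
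\end{itemize}
Moreover, $K$ can be chosen to minimize $I$ among all martingale kernels from $\mu$ to $\nu$. In particular, if the minimum is finite, then the minimizer, which is unique by strict convexity, is piecewise Hessian.

\textbf{Proof $2\Rightarrow1$:} Integrate Jensen's inequality $f(x)\leq\int f\,dK_x$ against $\mu$. \done

The converse takes the next two sections. It does not use Strassen's theorem.

\section{Plans from Mutual Information}

A weak limit of couplings averages transition laws, and an average of tilts need not be a tilt. We therefore take limits of the distribution of $K_x$ instead.

\textbf{Definition 3:} A \textsl{plan} from $\mu$ to $\nu$ is a probability measure $Q$ on $\cP_n$ under which $\bar p$ has law $\mu$, and with $\int p\,Q(dp)=\nu$. We put $I[Q]:=\int H(p|\nu)\,Q(dp)$. We let $\cG_n$ be the closure of the set of finitely supported probability measures on $\cP_n$ whose atoms are tilts of one another.

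A martingale kernel gives a plan with the same value of $I$, namely the image of $\mu$ under $x\mapsto K_x$. By Jensen's inequality, the existence of a plan implies $\mu\preceq\nu$. The next lemma is a penalized version of Kay's construction.

\textbf{Lemma 1:} If $\mu\preceq\nu$, there is a plan $Q\in\cG_n$ from $\mu$ to $\nu$ that minimizes $I$ among all plans from $\mu$ to $\nu$.

\textbf{Proof:} Take a Borel partition $U_1,\dots,U_r$ of $\R^n$ with $w_i:=\mu(U_i)>0$, and put $x_i:=w_i^{-1}\int_{U_i}x\,d\mu$. For $\theta=(a_i,b_i)_{i\leq r}\in\R^{r(n+1)}$ set $\ell_i(y):=a_i+\langle b_i,y\rangle$ and
\begin{align*}
u:=\log\sum_i w_ie^{\ell_i},\qquad G(\theta):=\int u\,d\nu-\sum_iw_i\ell_i(x_i).
\end{align*}
Define weights $w_i'>0$ and laws $p_i\in\cP_n$ by $w_i'p_i:=w_ie^{\ell_i-u}\nu$. The $p_i$ are tilts of one another and $\sum_iw_i'p_i=\nu$. Put $Q_\theta:=\sum_iw_i'\delta_{p_i}\in\cG_n$. By dominated convergence,
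\begin{align}\label{grad}
\nabla_{(a_i,b_i)}G=w_i'\,(1,\bar p_i)-w_i\,(1,x_i).
\end{align}

We first claim that every $\theta$ and every plan $R$ from $\mu$ to $\nu$ satisfy
\begin{align}\label{weak}
-G(\theta)\leq I[R].
\end{align}
Let $q_i$ be the $R$-average of $p$ over $\{\bar p\in U_i\}$, so that $\bar q_i=x_i$ and $\sum_iw_iq_i=\nu$. Convexity of $H$ and the inequality $H(q|\nu)\geq\int f\,dq-\log\int e^fd\nu$ give
\begin{align*}
I[R]\geq\sum_iw_iH(q_i|\nu)\geq\sum_iw_i\Big(\int(\ell_i-u)\,dq_i+\log\frac{w_i}{w_i'}\Big)\geq-G(\theta).
\end{align*}

Next, $u$ is convex, so convex order and Jensen's inequality yield
\begin{align*}
\int u\,d\nu\geq\sum_iw_iu(x_i)\geq\sum_iw_i\big(\ell_i(x_i)+\log w_i\big).
\end{align*}
Hence $G\geq-\log r$, while $G(0)=0$. For $\epsilon>0$ let $\theta$ minimize $G+\epsilon|\theta|^2/2$. Then $\epsilon|\theta|^2\leq2\log r$, so $\nabla G(\theta)=-\epsilon\theta\to0$ as $\epsilon\to0$. By (\ref{grad}), $w_i'\to w_i$ and $\bar p_i\to x_i$. Moreover,
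\begin{align}\label{upper}
I[Q_\theta]=\langle\theta,\nabla G(\theta)\rangle-G(\theta)-\sum_iw_i'\log\frac{w_i'}{w_i}\leq-G(\theta).
\end{align}

Choose partitions with $\sum_iw_i\delta_{x_i}\to\mu$ weakly, and for each a small enough $\epsilon$. We obtain $Q_k\in\cG_n$ with $\int p\,dQ_k=\nu$, under which the law of $\bar p$ tends to $\mu$. By (\ref{weak}) and (\ref{upper}), $I[Q_k]\leq I[R]$ for all plans $R$ from $\mu$ to $\nu$.

There is an increasing superlinear $\Phi\geq0$ with $\int\Phi(|y|)\,d\nu<\infty$. The sublevel sets of $p\mapsto\int\Phi(|y|)\,dp$ are relatively compact in $\cP_n$, so $(Q_k)$ is tight by Markov's inequality. Any limit point lies in $\cG_n$ and is a plan from $\mu$ to $\nu$. It is minimal because $H(\cdot|\nu)$ is non-negative and lower semicontinuous. \done

To describe the elements of $\cG_n$ we group transition laws into cells. We use two facts about convex sets $A,B$.
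\begin{itemize}
\item[(R1)] A relatively open convex subset of $\cl A$ that meets $\ri A$ lies in $\ri A$. Indeed, each of its points lies on a half-open segment from a point of $\ri A$ to a point of $\cl A$.
\item[(R2)] If $\ri A$ meets $\ri B$, then both lie in $\ri\conv(A\cup B)$. Indeed, an affine function whose maximum over $A\cup B$ is attained at a common point $z$ is constant on $A\cup B$. So $z\in\ri\conv(A\cup B)$, and (R1) applies.
\end{itemize}

\textbf{Definition 4:} For finite $F\subset\cP_n$ let $C(F):=\ri\conv\bigcup_{p\in F}\supp p$. The \textsl{linked} sets form the smallest class that contains all singletons, and contains $F\cup F'$ whenever it contains $F,F'$ and $C(F)\cap C(F')\neq\emptyset$. For $p\in S\subset\cP_n$ put
\begin{align*}
D_S(p):=\bigcup\{C(F)\,|\,F\subset S\text{ linked},\ p\in F\}.
\end{align*}

\textbf{Lemma 2:} $D_S(p)$ is relatively open and convex, and contains $C(p)$. If $D_S(p)$ meets $D_S(q)$, then they are equal, and some linked $F\subset S$ containing $p,q$ has $\dim C(F)=\dim D_S(p)$.

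\textbf{Proof:} By (R2) and induction, $C(p)\subset C(F)$ whenever $F$ is linked and $p\in F$. So the union of two linked sets containing $p$ is linked, and by (R2) the sets $C(F)$ defining $D_S(p)$ are directed by inclusion. Those of maximal dimension are cofinal and share their affine hull. This proves the first claim.

If $D_S(p)$ meets $D_S(q)$, some linked $F_0\subset S$ contains $p$ and $q$. Replacing each $F$ by $F\cup F_0$ shows that both sets equal the directed union of the $C(F)$ over linked $F\subset S$ containing $p$ and $q$. \done

\textbf{Main Lemma:} Let $Q\in\cG_n$ and $S=\supp Q$. If $p,q\in S$ and $D_S(p)=D_S(q)$ has dimension $n$, then $q$ is a tilt of $p$.

\section{Proof of Main Lemma}

We begin with finitely many transition laws.

\textbf{Main Lemma (Finite Version):} Let $Q\in\cG_n$ and $p_1,\dots,p_r\in\supp Q$. Either the $p_i$ are tilts of one another, or there are affine functions $\ell_1,\dots,\ell_r$, not all equal, with
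\begin{align}\label{contact}
\supp p_i\subset\{\ell_i=\max\nolimits_j\ell_j\},\qquad i=1,\dots,r.
\end{align}

\textbf{Proof:} Let $Q_k\to Q$, where each $Q_k$ is finitely supported and its atoms are mutual tilts. Every neighbourhood of $p_i$ is eventually charged by $Q_k$, so there are atoms $p_i^k$ of $Q_k$ with $p_i^k\to p_i$. Write $p_i^k=e^{\ell_i^k}p_1^k$ with $\ell_1^k=0$. Let $M_k$ be the largest norm of the coefficient vectors of $\ell_1^k,\dots,\ell_r^k$.

If $(M_k)$ has a bounded subsequence, we may assume $\ell_i^k\to\ell_i$. Testing with continuous functions of compact support gives $p_i=e^{\ell_i}p_1$.

Otherwise $M_k\to\infty$, and we may assume $\ell_i^k/M_k\to\ell_i$. Then $\ell_1=0$ and some $\ell_i\neq0$. If $\ell_i<\ell_j$ on a closed ball $B$, then
\begin{align*}
p_i^k(B)=\int_Be^{\ell_i^k-\ell_j^k}\,dp_j^k\leq\sup_Be^{\ell_i^k-\ell_j^k}\longrightarrow0 .
\end{align*}
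So $p_i$ does not charge the interior of $B$, which proves (\ref{contact}). \done

\textbf{End of Proof of Main Lemma.} By Lemma 2 there is a linked set $F=\{p_1,\dots,p_r\}\subset S$ containing $p,q$ with $C(F)$ open in $\R^n$. Suppose that the second alternative above holds. Put $f:=\max_j\ell_j$ and $P_i:=\{\ell_i=f\}$, a closed convex set. We show by induction over linked $F'\subset F$ that
\begin{align*}
C(F')\subset P_i\quad\text{whenever }p_i\in F'.
\end{align*}
For singletons this is (\ref{contact}). Let $F'=F_1\cup F_2$ with $z\in C(F_1)\cap C(F_2)$, and take $p_i\in F_1$, $p_j\in F_2$. On $C(F_2)$ the affine function $\ell_j-\ell_i=f-\ell_i$ is non-negative, and it vanishes at the relative interior point $z$. Hence it vanishes on all of $C(F_2)$. Thus $P_i$ contains $C(F_1)$ and $C(F_2)$, and therefore $C(F')$. The case $p_i\in F_2$ is symmetric.

For $F'=F$ we find that all the $\ell_i$ agree on a non-empty open set, a contradiction. So the first alternative holds. \done

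\textbf{End of Proof of Theorem 1.} Let $\cK$ be the space of non-empty closed convex subsets of $\R^n$. Its Borel structure and the measurability facts used below are in Appendix \ref{measurability}.

For $d=n,n-1,\dots,0$ we construct a minimal plan $Q$ from $\mu$ to $\nu$, a Borel set $S\subset\cP_n$ with $Q(S)=1$, and a Borel map $D:S\to\cK$, such that for all $p,q\in S$:
\begin{itemize}
\item[a)] $\supp p\subset D(p)$ and $\bar p\in\ri D(p)$;
\item[b)] if $\ri D(p)$ meets $\ri D(q)$, then $D(p)=D(q)$;
\item[c)] if $D(p)=D(q)$ has dimension greater than $d$, then $q$ is a tilt of $p$.
\end{itemize}
For $d=n$ take $Q$ from Lemma 1, $S=\cP_n$ and $D\equiv\R^n$. We now pass from $d\geq1$ to $d-1$.

\textsl{The new plan.} Let $\lambda$ be the law of $D$ under $Q$, and disintegrate $Q=\int Q_A\,\lambda(dA)$. Choose a Borel set $T\subset D(S)$ of $d$-dimensional sets that carries all the $\lambda$-mass of such sets. We may assume that for each $A\in T$ the measure $Q_A$ is concentrated on $S\cap\{D=A\}$ and is a plan between two laws $\mu_A,\nu_A\in\cP_n$. Then $\mu_A\preceq\nu_A$, and $\mu_A(\ri A)=\nu_A(A)=1$ by a).

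Apply Lemma 1 in the affine hull of $A$. It gives an affine isometry $\iota:\R^d\to\R^n$ and $R\in\cG_d$ such that the image $Q'_A$ of $R$ under $p\mapsto\iota_\#p$ is a plan from $\mu_A$ to $\nu_A$ with $I[Q'_A]\leq I[Q_A]$. These conditions on $(A,\iota,R)$ are Borel. By measurable selection we may take $A\mapsto Q'_A$ Borel, after removing a null set from $T$. Set
\begin{align*}
Q':=Q|_{\{\dim D\neq d\}}+\int_TQ'_A\,\lambda(dA).
\end{align*}
This is a plan from $\mu$ to $\nu$. The chain rule for relative entropy gives
\begin{align*}
\int H(p|\nu)\,Q_A(dp)=I[Q_A]+H(\nu_A|\nu)
\end{align*}
in $[0,\infty]$, and likewise for $Q'_A$. Hence $I[Q']\leq I[Q]$, and $Q'$ is minimal.

\textsl{The new cells.} Write $S_A:=\supp Q'_A$. The measure $\lambda(dA)Q'_A(dp)$ on $T\times\cP_n$ is concentrated on the Borel set
\begin{align*}
E:=\{(A,p)\,|\,A\in T,\ p\in S_A,\ \bar p\in\ri A\}.
\end{align*}
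Remove a null set from $E$ so that $(A,p)\mapsto\cl D_{S_A}(p)$ is Borel on it. By b), the projection $(A,p)\mapsto p$ is injective on $E$. Its image $S_1$ is therefore Borel, and $D'(p):=\cl D_{S_A}(p)$ is a Borel map on $S_1$. Again by b), $S_1$ is disjoint from $S_0:=\{p\in S\,|\,\dim D(p)\neq d\}$. Put $D':=D$ on $S_0$ and $S':=S_0\cup S_1$, so that $Q'(S')=1$.

Every member of $S_A$ is supported in $A$, since this is a closed condition of full $Q'_A$-measure. So (R1) gives
\begin{align*}
\ri D'(p)=D_{S_A}(p)\subset\ri A\qquad\text{for }(A,p)\in E.
\end{align*}
Together with Lemma 2, this proves a) and b) for $(Q',S',D')$. The new cells have dimension at most $d$. On those of dimension exactly $d$, all laws are mutual tilts by the Main Lemma in $\R^d$. This proves c) for $d-1$.

\textsl{The kernel.} Take $(Q,S,D)$ for $d=0$. If $D(p)$ is a point, then $p$ is the Dirac mass there. Also, $C(p)\subset\ri D(p)$ by a) and (R1). So any $p,q\in S$ with $C(p)\cap C(q)\neq\emptyset$ are tilts of one another.

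In particular, if $\bar p=\bar q$, then $q=e^\ell p$ and
\begin{align*}
\int\ell\,(e^\ell-1)\,dp=\ell(\bar q)-\ell(\bar p)=0,
\end{align*}
whence $p=q$. Thus $p\mapsto\bar p$ is injective on $S$. Its image is a Borel set of full $\mu$-measure, and its inverse $x\mapsto K_x$ is Borel. This is a martingale kernel satisfying (\ref{piecewise}), and $I[K]=I[Q]$ is minimal. \done

\section{Piecewise Hessian Martingales}\label{structure}

Kay \cite[Section 4]{Kay} expresses smooth kernels of type (\ref{gibbs}) through one convex function. The same formula holds on each of our cells, with no smoothness assumption.

\textbf{Proposition 1:} Let $K$ be piecewise Hessian. Fix $x_*$ in its domain, put $m:=K_{x_*}$, and let $x_*+V$ be the affine hull of the cell $C(m)$. For $b\in V$ and $x\in x_*+V$ define
\begin{align*}
\psi(b):=\log\int e^{\langle b,y-x_*\rangle}\,m(dy),\qquad\phi(x):=\sup_{b\in V}\big(\langle b,x-x_*\rangle-\psi(b)\big).
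\end{align*}
At every $x\in C(m)$ in the domain of $K$, the convex function $\phi$ is differentiable and
\begin{align}\label{hessian}
K_x(dy)=\exp\big(\phi(x)+\langle\nabla\phi(x),y-x\rangle\big)\,m(dy).
\end{align}
Moreover, for finitely many such points $x_i$ and weights $w_i>0$ with sum one, $K$ minimizes mutual information between $\sum_iw_i\delta_{x_i}$ and $\sum_iw_iK_{x_i}$.

\textbf{Proof:} We have $K_x=e^{\langle b,\cdot-x_*\rangle-\psi(b)}m$ for some $b\in V$. For $b'\in V\setminus\{b\}$, the strict Jensen inequality gives
\begin{align*}
\psi(b')-\psi(b)=\log\int e^{\langle b'-b,y-x_*\rangle}K_x(dy)>\langle b'-b,x-x_*\rangle .
\end{align*}
So $b$ is the only maximizer in the definition of $\phi(x)$. Since $\psi$ is convex and lower semicontinuous, $b$ is the only subgradient of $\phi$ at $x$, and hence its gradient \cite[Theorems 23.5 and 25.1]{Rockafellar}. This gives (\ref{hessian}).

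For the last claim write $K_{x_i}=e^{\ell_i}m$, and use the notation of Lemma 1 for the two mixtures. Then $p_i=K_{x_i}$ and $w_i'=w_i$, so the mutual information equals $-G(\theta)$. It is minimal by (\ref{weak}). \done

If there is one cell, then $\nu$ is equivalent to $m$, and (\ref{hessian}) becomes (\ref{gibbs}) with $c=\log(dm/d\nu)$. The converse is immediate.

\textbf{Corollary:} Let an initial law and prices of any family of European claims at finitely many maturities be given. If some $\R^n$-valued martingale reproduces these data, then so does a Markov martingale whose kernels are all piecewise Hessian.

\textbf{Proof:} Apply Theorem 1 to consecutive marginals of the given martingale, and compose the kernels. \done

Theorem 3 of \cite{Kay} assumes finitely many claims, strict convex order and marginals equivalent to reference densities. The Corollary needs none of these, but it does not provide the finite parametrization obtained there.

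\section{Hessian Martingales from Irreducible Marginals}

Irreducibility is necessary for a single cell. We now determine in which dimensions it is sufficient.

\textbf{Theorem 2:} For every $n\geq2$ there is an irreducible pair of compactly supported laws on $\R^n$, with $\nu$ not carried by a hyperplane, that has no Hessian martingale kernel. For $n=1$ every irreducible pair has one.

\textbf{Theorem 3:} For every $n\geq2$ there is an irreducible pair of compactly supported laws on $\R^n$, with $\nu$ not carried by a hyperplane, that has infinitely many Hessian martingale kernels, all of finite mutual information.

Both examples come from one construction. Along a chain of triangles, a second difference of the potential can at most double at each step, up to a small error. Attaching $N_j$ small sources to the $j$-th triangle forces it to be at least of order $\log N_j$. The two requirements conflict if $N_j$ grows fast enough.

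\subsection{A Chain of Triangles}

Write $[y]$ for the Dirac mass at $y$. A \textsl{dependency} is a finitely supported signed measure that annihilates all affine functions. A function on a subset of $\R^n$ is the restriction of an affine function exactly when all dependencies on that subset annihilate it.

In a plane with coordinates $(s,h)$ consider the points
\begin{align*}
t_r:=(r^2,r),\qquad e_r:=(-r^2-2r,\,r),\qquad r=1,2,3,
\end{align*}
and the sets $V_1:=\{t_1,t_2,e_1,e_2\}$, $V_2:=\{t_2,t_3,e_2,e_3\}$, $V_3:=\{e_1,e_2,e_3\}$. The following are dependencies:
\begin{align}
\alpha_1&:=3[e_1]-3[t_1]-[e_2]+[t_2],\nonumber\\
\alpha_2&:=[e_3]-[t_3]-2[e_2]+2[t_2],\nonumber\\
\alpha_3&:=[0]-3[e_1]+3[e_2]-[e_3],\nonumber\\
\eta&:=\alpha_1+\alpha_2+\alpha_3=[0]-3[t_1]+3[t_2]-[t_3].\label{eta}
\end{align}
The \textsl{$i$-th copy} of this figure is its image under $(s,h)\mapsto(100^is,10^ih)$. We use the same letters in every copy.

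In $\R^2\subset\R^n$ define, for $j\geq0$,
\begin{gather*}
o_j:=\Big(-2^{-j-1},\,(-1)^j\sqrt{1-4^{-j-1}}\Big),\qquad v_j:=\tfrac23o_j+\tfrac13o_{j+1},\\
d_j:=2[o_j]+[o_{j+1}]-3[v_j].
\end{gather*}
The chords $[o_j,o_{j+1}]$ zigzag across the left half of the unit disc, and each $d_j$ is a dependency.

Fix positive integers $N_j$, $j\geq1$. Place the copies $1,\dots,N_j$ in the interior of the small circular segment cut off by $[o_{j-1},o_{j+1}]$, by an affine bijection of the plane that sends $0$ to $o_{j-1}$ and a point of the positive $s$-axis to $o_{j+1}$. This is possible because any finite subset of $\{h>0\}$ is interior to a triangle with vertices $0$, $(L,0)$, $(-LM,L)$ for suitable $L,M>0$, and the third vertex can be sent to a point of the arc.

Put $m_j:=2^{-j}$. \textsl{Block $j$} consists of the following \textsl{sources}, each located at the mean of the measure it sends:
\begin{itemize}
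\item a source $x_j$, which sends mass $m_j$ to each of $v_{j-1}$ and $o_{j+1}$, and mass $m_j/N_j$ to each $t$-point of each of the $N_j$ copies;
\item for each copy, three sources $z_1,z_2,z_3$, where $z_a$ sends mass $m_j/N_j$ to each point of $V_a$.
\end{itemize}
The sources are distinct points (see Appendix \ref{bounds}). Let $X$ be the set of all sources, and let $\gamma^0(x,y)$ be the mass sent from $x$ to $y$. Each copy has fourteen \textsl{edges}, namely the pairs $(x_j,t_r)$ and $(z_a,y)$ with $y\in V_a$.

Let $Y$ be the intersection of the half-ball $\{|y|<2,\ y^1<0\}$ with the $\mathbb{Q}$-linear span of $\mathbb{Q}^n$ and all the points above. It is countable and contains all those points. A \textsl{martingale measure} is a finite measure $\pi$ on $X\times Y$ with $\sum_y\pi(x,y)(y-x)=0$ for all $x$. We write $\cM(\gamma)$ for the set of martingale measures with the same marginals as $\gamma$.

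\textbf{Proposition 2:} There is a martingale measure $\gamma=\gamma^0+\sum_{k\geq1}\epsilon_k\rho_k$, with $0<\epsilon_k\leq2^{-k}$ and each $\rho_k$ a probability measure with a single source, that charges every point of $X\times Y$ and has the following property. Every $\pi\in\cM(\gamma)$ satisfies, for every $j\geq1$:
\begin{itemize}
\item[(B$_j$)] $\frac{23}{24}m_j<\pi(x_j,o_{j+1})<2m_j$ and $\pi(x_j,v_{j-1})>\frac12m_j$. Moreover, in at least one copy of block $j$, all fourteen edges have mass strictly between $m_j/(2N_j)$ and $2m_j/N_j$, and $\pi(z_3,o_{j-1})<m_j/N_j$.
\end{itemize}

\textbf{Proof:} See Appendix \ref{bounds}.

Let $Z$ be the mass of $\gamma$, and let $\mu,\nu$ be the marginals of $\gamma/Z$. They have compact support, $\nu$ is not carried by a hyperplane, and $\gamma$ shows that the pair is irreducible.

\subsection{Failure of Existence and of Uniqueness}

Let $\pi\in\cM(\gamma)$ be positive on $X\times Y$, and put $L:=-\log(\pi/Z)\geq0$. Suppose that
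\begin{align}\label{form}
L(x,y)=U(y)-\ell_x(y)+\kappa\,2^J\,1_{(x,y)=(x_J,o_{J+1})}
\end{align}
for some function $U$, affine functions $\ell_x$, $\kappa\geq0$ and $J\geq1$. Hessian kernels are exactly the case $\kappa=0$.

Put $k_j:=\langle d_j,U\rangle$, the integral of $U$ against $d_j$. Dependencies annihilate $\ell_{x_j}$, so
\begin{align*}
k_{j-1}&=2L(x_j,o_{j-1})+L(x_j,o_j)-3L(x_j,v_{j-1}),\\
k_j&=2L(x_j,o_j)+L(x_j,o_{j+1})-3L(x_j,v_j)-\kappa2^J1_{j=J}.
\end{align*}
By (B$_j$), both $L(x_j,v_{j-1})$ and $L(x_j,o_{j+1})$ are at most $\log(2^{j+1}Z)$. Since $L\geq0$, there is a constant $c$, depending only on $Z$, with
\begin{align}\label{lower}
k_{j-1}\geq2L(x_j,o_{j-1})-cj
\end{align}
and $k_j\leq2k_{j-1}+cj-\kappa2^J1_{j=J}$. Summing the latter and using $\sum_jj2^{-j}=2$, we get
\begin{align}\label{growth}
2^{-j}k_j\leq k_0+2c-\kappa\,1_{j\geq J}.
\end{align}

\textbf{Proof of Theorem 2:} Let $n\geq2$, take $N_j:=2^{3^j}$, and suppose that a Hessian kernel exists. Then (\ref{form}) holds with $\kappa=0$. By (\ref{lower}) and (\ref{growth}), $L(x_j,o_{j-1})=O(2^j)$.

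Now take the copy provided by (B$_j$), whose point $0$ is $o_{j-1}$. By (\ref{eta}) and (\ref{form}),
\begin{align*}
\langle\eta,L(x_j,\cdot)\rangle=\langle\eta,U\rangle=\sum_{a=1}^3\langle\alpha_a,U\rangle=\sum_{a=1}^3\langle\alpha_a,L(z_a,\cdot)\rangle .
\end{align*}
On the fourteen edges, $L$ is within $\log2$ of $\log(ZN_j/m_j)$. Their coefficients sum to $-1$ on each side of the identity, so this common value cancels. What remains is
\begin{align*}
L(x_j,o_{j-1})=L(z_3,o_{j-1})+O(1)\geq\log N_j-O(1)=3^j\log2-O(1).
\end{align*}
This contradicts the bound $O(2^j)$.

Let now $n=1$, with $\nu$ not a Dirac mass. Irreducibility gives $\mu(C(\nu))=1$, and $\int|y-z|\,d\nu>\int|x-z|\,d\mu$ for each $z\in C(\nu)$. Take $K$ from Theorem 1, restricted to those $x\in C(\nu)$ with $\supp K_x\subset\supp\nu$. For each $z\in C(\nu)$, some $K_x$ must charge both sides of $z$. So the interval $C(\nu)$ is a disjoint union of open cells. Being connected, it is a single cell. \done

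For Theorem 3 we use Csisz\'ar's inequality \cite[Theorem 2.2]{Csiszar}: if $P^*$ minimizes $H(\cdot|R)$, with finite value, over a convex set of probability measures, then $H(P|R)\geq H(P|P^*)+H(P^*|R)$ for every $P$ in that set.

\textbf{Proof of Theorem 3:} Take $N_j:=1$. Then $\mu$ is a sum of point masses with geometrically decaying weights. Its Shannon entropy $h_\mu$ is thus finite, and it bounds the mutual information of every coupling.

Fix $\kappa>0$. The set $\cM(\gamma)$ is convex and compact in total variation. For $J\geq1$ let $\pi^J$ minimize on it the lower semicontinuous functional
\begin{align*}
H(\pi/Z\,|\,\mu\otimes\nu)+\kappa2^J\pi(x_J,o_{J+1})/Z .
\end{align*}
Up to an additive constant this is a relative entropy. It is non-negative, and by (B$_J$) its value at $\gamma$ is at most $h_\mu+2\kappa/Z$. Csisz\'ar's inequality gives
\begin{align*}
H(\gamma/Z\,|\,\pi^J/Z)\leq h_\mu+2\kappa/Z .
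\end{align*}
Hence $\pi^J$ is positive on $X\times Y$. By lower semicontinuity, so is any limit point $\pi\in\cM(\gamma)$ as $J\to\infty$.

For sources $x,x'$ and a dependency $\beta$ on $Y$, the measure $\pi^J+\epsilon([x]-[x'])\otimes\beta$ lies in $\cM(\gamma)$ for small $|\epsilon|$. Differentiating at $\epsilon=0$ shows that the integral against $\beta$ of
\begin{align*}
y\mapsto-\log(\pi^J(x,y)/Z)-\kappa2^J1_{(x,y)=(x_J,o_{J+1})}
\end{align*}
does not depend on $x$. So $\pi^J$ satisfies (\ref{form}). For fixed $x,x'$ the last term vanishes when $J$ is large, so the limit $\pi$ satisfies (\ref{form}) without that term. That is, $\pi$ is Hessian.

For $\pi^J$, inequalities (\ref{lower}) and (\ref{growth}) give $-c(J+1)2^{-J}\leq k_0+2c-\kappa$. The number $k_0=\langle d_0,L(x_1,\cdot)\rangle$ depends continuously on three positive entries of the measure. So for $\pi$ it is finite and at least $\kappa-2c$. Since $\kappa$ is arbitrary, there are infinitely many Hessian kernels. \done

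\section{Conclusion}

Convex order alone yields a martingale kernel that has the exact Hessian form on disjoint convex cells. In dimension two and higher, one cannot in general take these cells to be the irreducible components, and the Hessian form does not determine the kernel. When the minimal mutual information is finite, Theorem 1 describes its unique minimizer. When it is infinite, our construction involves choices of limit points, and we claim no uniqueness. We leave open whether a canonical choice exists in that case, and whether the finite optimality in Proposition 1 can always be arranged for points in different cells.

\appendix

\section{Bounds along the Chain}\label{bounds}

\textbf{Proof of Proposition 2:} Let $\Lambda_j$ be the product of $\R^{n-2}$ with the line through $o_j$ and $o_{j+1}$. Its \textsl{left} side is the one containing $(-1,0,\dots,0)$. The points used by the blocks $1,\dots,j$ lie weakly to the left of $\Lambda_j$, and those used by later blocks lie weakly to the right. Among them only $o_j,v_j,o_{j+1}$ can lie on $\Lambda_j$. In particular, different blocks have different sources. Since $\Lambda_j$ tends to $\{y^1=0\}$, each point of $Y$ is strictly to the left of $\Lambda_j$ for all large $j$.

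In Parts 1--3 we let $\gamma=\gamma^0+\rho$, where $\rho$ is a martingale measure whose sources and targets are strictly to the left of every $\Lambda_j$ with $j\geq J$. We fix $\pi\in\cM(\gamma)$ and use the following principle.
\begin{itemize}
\item[(P)] Let $g$ be the maximum of finitely many affine functions, and let $X'\subset X$. Suppose that for each $x\in X'$ one of them, $\ell_x$, equals $g$ wherever $\gamma(x,\cdot)>0$. Suppose also that $\sum_{x\in X'}(\pi-\gamma)(x,\cdot)$ annihilates $g$. Then, for $x\in X'$, $\ell_x=g$ wherever $\pi(x,\cdot)>0$.
\end{itemize}
Indeed, each $(\pi-\gamma)(x,\cdot)$ annihilates affine functions. So $\sum_{x\in X'}\sum_y\pi(x,y)(g-\ell_x)(y)=0$, and all terms are non-negative.

\subsubsection*{Part 1: Separating the blocks}

For $j\geq J$ apply (P) with $X'=X$ and $g=\max(0,\ell)$, where $\ell$ vanishes on $\Lambda_j$ and is positive to its right. Under $\pi$, as under $\gamma$, the blocks up to $j$ send mass only weakly to the left of $\Lambda_j$, and the others only weakly to the right. The sum of $(\pi-\gamma)(x,\cdot)$ over the blocks up to $j$ is therefore a dependency on $\{o_j,v_j,o_{j+1}\}$. Write it as $-\sigma_jd_j$.

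For $j>J$ it follows that
\begin{align}\label{block}
\sum_{x\text{ in block }j}(\pi-\gamma)(x,\cdot)=\sigma_{j-1}d_{j-1}-\sigma_jd_j .
\end{align}
So under $\pi$, block $j$ sends mass only to its own copies and to the following five points:
\begin{align*}
\begin{array}{c|ccccc}
\text{point}&o_{j-1}&v_{j-1}&o_j&v_j&o_{j+1}\\\hline
\text{mass}&2\sigma_{j-1}&m_j-3\sigma_{j-1}&\sigma_{j-1}-2\sigma_j&3\sigma_j&m_j-\sigma_j
\end{array}
\end{align*}
In particular $0\leq\sigma_j\leq\sigma_{j-1}/2$.

\subsubsection*{Part 2: Separating the copies}

Fix the $i$-th copy of block $j$, and use the coordinates $(s,h)$ in which it is the original figure. Put
\begin{align*}
f_1:=3h-s-2,\quad f_2:=5h-s-6,\quad f_3:=-2s-2h,\quad g:=\max(0,f_1,f_2,f_3).
\end{align*}
The values on this copy are:
\begin{align*}
\begin{array}{c|rrrrrrr}
&0&t_1&t_2&t_3&e_1&e_2&e_3\\\hline
f_1&-2&0&0&-2&4&12&22\\
f_2&-6&-2&0&0&2&12&24\\
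f_3&0&-4&-12&-24&4&12&24
\end{array}
\end{align*}
Among these points, $f_1,f_2,f_3$ equal $g$ exactly on $V_1$, $V_2$ and $V_3\cup\{0\}$ respectively. All three functions are strictly negative at the following points.
\begin{itemize}
\item The $t$-points of the other copies. These have the form $(r^2,r)$ with $0<r\leq0.3$ or $r\geq10$. There $f_1=-(r-1)(r-2)$, $f_2=-(r-2)(r-3)$ and $f_3<0$.
\item The $e$-points of the copies of index less than $i$. There $0<h\leq0.3$ and $0<-s\leq h/2$.
\item The points $o_{j+1},o_j,v_{j-1},v_j$. The first lies on the positive $s$-axis. The segment from $e_2$ to $o_j$ crosses the chord $[o_{j-1},o_{j+1}]$, on which $f_a\leq0$. Since $f_a(e_2)>0$, we get $f_a(o_j)<0$. The other two points are convex combinations.
\end{itemize}
At $z_a$ the maximum defining $g$ is attained by $f_a$ alone, while $g$ vanishes at $x_j$ and at the sources of lower copies. So the sources within a block are distinct.

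Let $j>J$. We claim that under $\pi$ the sources $z_1,z_2,z_3$ of each copy send mass only to $V_1$, $V_2$, $V_3\cup\{0\}$ respectively, and that $x_j$ and the sources of lower copies send nothing to the $e$-points of that copy.

Suppose that this is known for the copies of index greater than $i$. Let $X'$ consist of $x_j$ and the sources of the copies $1,\dots,i$. By (\ref{block}) and the hypothesis, $\sum_{x\in X'}(\pi-\gamma)(x,\cdot)$ vanishes at all $e$-points of the block. It is thus carried by points where $g=0$. Apply (P), with $\ell_x=f_a$ for the source $z_a$ of copy $i$ and $\ell_x=0$ for the rest of $X'$. This proves the claim for copy $i$, and the claim follows by downward induction.

\subsubsection*{Part 3: Propagating the bounds}

By Parts 1 and 2, for $j>J$,
\begin{align}\label{heavy}
\pi(x_j,o_{j+1})=m_j-\sigma_j,\qquad\pi(x_j,v_{j-1})=m_j-3\sigma_{j-1}.
\end{align}
In each copy, $(\pi-\gamma)(z_a,\cdot)$ is a dependency on four points that span the plane, so it is a multiple of $\alpha_a$. By (\ref{block}) at $e_1$ and $e_3$, the three multiples have a common coefficient, namely $\zeta=\pi(z_3,o_{j-1})\geq0$. By (\ref{block}) at $t_r$, we have $(\pi-\gamma)(x_j,t_r)=-\zeta\,\eta(\{t_r\})$. So all fourteen edges have mass within $3\zeta$ of $m_j/N_j$.

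The numbers $\zeta$ of the $N_j$ copies sum to at most $2\sigma_{j-1}$, so some copy has $\zeta\leq2\sigma_{j-1}/N_j$. Together with (\ref{heavy}) and $0\leq\sigma_j\leq\sigma_{j-1}/2$, this shows that $\sigma_{j-1}<m_j/12$ implies (B$_j$). In turn, (B$_j$) and (\ref{heavy}) imply $\sigma_j<m_j/24=m_{j+1}/12$. Therefore
\begin{align}\label{propagate}
(\mathrm{B}_j)\Longrightarrow(\mathrm{B}_{j+1})\qquad\text{for all }j>J.
\end{align}
If $\rho=0$, we can take $J=0$, and $\sigma_0=0$. So every $\pi\in\cM(\gamma^0)$ satisfies all the (B$_j$).

\subsubsection*{Part 4: Making the pair irreducible}

Call a martingale measure $\gamma$ \textsl{$l$-good} if every $\pi\in\cM(\gamma)$ satisfies (B$_1$),\dots,(B$_l$), and \textsl{good} if this holds for all $l$.

Being $l$-good is an open condition in total variation. Indeed, let $\gamma_k\to\gamma$ and $\pi_k\in\cM(\gamma_k)$. The marginals converge, so $(\pi_k)$ is tight on the discrete space $X\times Y$, and a subsequence converges in total variation. The limit lies in $\cM(\gamma)$ because $Y$ is bounded, and each (B$_j$) is an open condition on $\pi$.

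Enumerate $X\times Y$. If $(x,y)$ is the $k$-th pair, choose a rational $\tau>0$ so small that $y':=x-\tau(y-x)\in Y$, and put
\begin{align*}
\rho_k:=[x]\otimes\frac{\tau[y]+[y']}{1+\tau}.
\end{align*}
This is a martingale measure charging $(x,y)$.

We construct good measures $\gamma^k=\gamma^{k-1}+\epsilon_k\rho_k$, starting from $\gamma^0$. Once $\gamma^l$ is constructed, fix $r_l\in(0,1]$ such that every martingale measure at distance at most $r_l$ from $\gamma^l$ is $l$-good. Given $\gamma^{k-1}$, choose $J$ such that the finitely many points used by $\rho_1,\dots,\rho_k$ are strictly to the left of every $\Lambda_j$ with $j\geq J$. By openness we can choose
\begin{align*}
0<\epsilon_k\leq2^{-k}\min(r_0,\dots,r_{k-1})
\end{align*}
so that $\gamma^k$ is $(J+1)$-good. It is then good by (\ref{propagate}).

The limit $\gamma$ of the $\gamma^k$ charges every point of $X\times Y$. It lies within $r_l$ of $\gamma^l$ for every $l$, so it is good. \done

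\section{Measurability of the Cells}\label{measurability}

We use three standard results on standard Borel spaces \cite[Theorems 15.1, 18.1 and 21.10]{Kechris}:
\begin{itemize}
\item An injective Borel map has Borel image and Borel inverse.
\item A Borel subset of a product has a selector, defined on its projection, that is measurable for the $\sigma$-field generated by the analytic sets.
\item Analytic sets are universally measurable. So, given a finite measure, a map that is measurable for that $\sigma$-field is Borel outside a Borel null set.
\end{itemize}
We give $\cK$ the topology of pointwise convergence of distance functions. It is Polish, its Borel $\sigma$-field is generated by the maps $A\mapsto\mathrm{dist}(z,A)$, and dimension is lower semicontinuous on it.

\textbf{Proposition 3:} The set $\{(A,z)\in\cK\times\R^n\,|\,z\in\ri A\}$ is Borel. If $A\mapsto Q'_A$ is Borel and $S_A=\supp Q'_A$, then $\{(A,p)\,|\,p\in S_A\}$ is Borel, and on this set the map $(A,p)\mapsto\cl D_{S_A}(p)$ is measurable for the $\sigma$-field generated by the analytic sets.

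\textbf{Proof:} We have $z\in\ri A$ if and only if $z\in A$ and, for some integer $k\geq1$, $z-(y-z)/k\in A$ for all $y\in A$ with $|y-z|<1$. For fixed $k$ this is a closed condition on $(A,z)$. Next, $p\in S_A$ means that $Q'_A$ charges the open ball of radius $1/k$ around $p$ for every $k$, which is a Borel condition.

The distance from $z$ to $\conv\bigcup_{i\leq r}\supp p_i$ is upper semicontinuous in $(p_1,\dots,p_r)$. So the closed convex hull is a Borel function of the tuple, and the relation $z\in C(\{p_1,\dots,p_r\})$ is Borel by the first claim. A set with at least two elements is linked exactly when it is the union of two proper linked subsets $F,F'$ with $C(F)\cap C(F')\neq\emptyset$. By induction on $r$, the linked $r$-tuples form an analytic set.

Finally, $\mathrm{dist}(z,D_{S_A}(p))<\delta$ holds if and only if there are a linked tuple $F$ in $S_A$ containing $p$ and a point $z'\in C(F)$ with $|z-z'|<\delta$. This is an analytic condition on $(A,p)$. \done

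\begin{thebibliography}{99}
\bibitem{BBBL} J. Backhoff, M. Beiglb\"ock, G. Bifronte, A. Ley, \textsl{Bridging classical and martingale Schr\"odinger bridges}, arXiv:2604.01299.
\bibitem{BBP} J. Backhoff-Veraguas, M. Beiglb\"ock, G. Pammer, \textsl{Existence, duality, and cyclical monotonicity for weak transport costs}, Calc. Var. Partial Differential Equations 58 (2019).
\bibitem{BBST} J. Backhoff-Veraguas, M. Beiglb\"ock, W. Schachermayer, B. Tschiderer, \textsl{Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$}, arXiv:2306.11019.
\bibitem{BHP} M. Beiglb\"ock, M. Hasenbichler, G. Pammer, \textsl{Bass martingales need not stretch}, arXiv:2611.06758.
\bibitem{CMS} G. Carlier, H. Malamut, M. Sylvestre, \textsl{Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization}, arXiv:2511.16211.
\bibitem{Csiszar} I. Csisz\'ar, \textsl{$I$-divergence geometry of probability distributions and minimization problems}, Ann. Probab. 3 (1975), 146--158.
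\bibitem{DMT} H. De March, N. Touzi, \textsl{Irreducible convex paving for decomposition of multi-dimensional martingale transport plans}, arXiv:1702.08298.
\bibitem{GNB} P. Ghosal, M. Nutz, E. Bernton, \textsl{Stability of entropic optimal transport and Schr\"odinger bridges}, arXiv:2106.03670.
\bibitem{GKL} N. Ghoussoub, Y.-H. Kim, T. Lim, \textsl{Structure of optimal martingale transport plans in general dimensions}, arXiv:1508.01806.
\bibitem{Kay} M. M. Kay, \textsl{Multi-Dimensional Martingales from Mutual Information}, arXiv preprint, December 2025.
\bibitem{Kechris} A. S. Kechris, \textsl{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{McCann} R. J. McCann, \textsl{Existence and uniqueness of monotone measure-preserving maps}, Duke Math. J. 80 (1995), 309--323.
\bibitem{NW} M. Nutz, J. Wiesel, \textsl{On the martingale Schr\"odinger bridge between two distributions}, arXiv:2401.05209.
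\bibitem{Rockafellar} R. T. Rockafellar, \textsl{Convex Analysis}, Princeton University Press, 1970.
\bibitem{ST} W. Schachermayer, B. Tschiderer, \textsl{The decomposition of stretched Brownian motion into Bass martingales}, arXiv:2406.10656.
\bibitem{Strassen} V. Strassen, \textsl{The existence of probability measures with given marginals}, Ann. Math. Statist. 36 (1965), 423--439.
\end{thebibliography}

\end{document}
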